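\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\supp}{\operatorname{supp}}

\title{Open Set Classifiers That Learn from Their Own Decisions --\\ Collapse, Invasion and Life-Long Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Open set classifiers are meant to run for a long time and to be updated as data arrive. If the new data carry no labels, the natural update is to store the points that the classifier itself marks as known. We determine when this works for nearest neighbor rules in $\R^p$, $p\ge2$. We first show that the GEV and GPD classifiers of Vignotto and Engelke break down under this update: at any nominal level, their time-averaged type I error almost surely has upper limit one. We then study the rule that accepts the $t$th point if $k(t)$ stored points lie within distance $r(t)$. For regular schedules we find necessary and sufficient conditions under which both errors stay small at all times, whatever the density of the known classes. For $k=1$ they read $t\,r(t)^p/(\log\log t)^{1/p}\to\infty$ and $\sum_t r(t)^{p+1}<\infty$. Below the first threshold the stored set collapses onto a null set, and beyond the second it invades the unknown classes. Finally, we give a rule that recovers a high-density region exactly from a finite labeled sample and never accepts unknown clusters behind a density valley. Its threshold is one half of the usual one.
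\end{abstract}

\section{Introduction}

A classifier that stays in use for a long time will meet objects from classes that were absent during training. Open set classification asks it to mark these objects as unknown, and life-long learning asks it to keep absorbing new data \citep{bendale2015}. \citet{vignotto2018} designed two algorithms for this double purpose, the GEV classifier (GEVC) and the GPD classifier (GPDC). Both apply extreme value theory to nearest neighbor distances, are calibrated to a prescribed type I error, and are cheap to update.

Their analysis treats the training set as an independent sample from the known classes, and it leaves open where later training points come from. In an open world this matters. Incoming data are a mixture of known and unknown objects, and unless someone labels them, the only filter at hand is the classifier. The training set is then a product of all earlier decisions. We call such a classifier self-updating. One would like it
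\begin{itemize}
\item to keep accepting the known classes at all times;
\item to keep rejecting the unknown classes at all times;
\item to become more accurate than its labeled sample alone would allow.
\end{itemize}

We show that the GEVC and the GPDC miss the first goal when updated in this way, even if no unknown object ever appears. The cause is geometric. Chance gaps in the data appear at every scale. A gap can only be filled from its boundary, and if the acceptance radius shrinks too fast, some gaps are never filled.

Our main result says exactly how fast the radius may shrink. Accept the $t$th point if at least $k(t)$ stored points lie within distance $r(t)$, and put $u(t)=t\,r(t)^p/k(t)$, where $p$ is the dimension. Under mild regularity of these sequences, the first two goals are met for every known density and every bounded unknown density if and only if
\[
u(t)\to\infty,\qquad \frac{k(t)\,u(t)^p}{\log\log t}\to\infty,\qquad \sum_t\frac{r(t)^{p+1}}{k(t)}<\infty .
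\]
The first condition is the usual one for independent data. The other two are caused by the feedback. For a fixed positive type I error, we also construct a rule that meets the third goal and converges to a high-density region of the known classes.

Section \ref{sec_rel} reviews earlier work and Section \ref{sec_set} defines self-updating classifiers. Section \ref{sec_evt} treats the GEVC and the GPDC. The characterization above is Theorem \ref{thm_main} in Section \ref{sec_cons}. Section \ref{sec_half} presents the new rule, and Section \ref{sec_app} works out examples.

\section{Related Work}
\label{sec_rel}

Novelty detection by a union of balls goes back to \citet{devroye1980}. For $t$ independent training points they proved consistency for every density when $r(t)\to0$ and $t\,r(t)^p\to\infty$. Theorem \ref{thm_main} is the self-updating counterpart of their result. At a fixed type I error, the natural target is a region of minimum volume, which is a level set of the density \citep{polonik1997}.

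Incremental open set methods include the extreme value machine \citep{rudd2018} and the online classifiers of \citet{derosa2016}. Several streaming detectors are updated with the points that they have not flagged, for instance the extreme value method of \citet{siffer2017} and the nearest neighbor memory of \citet{bhatia2022}. Calibrating a threshold on a detector's own non-alerts is the subject of a recent preprint \citep{nonalerts2026}. On the theoretical side, \citet{kloft2012} bound how far an adversary can move a self-updating centroid, and \citet{suk2025} give life-long guarantees for a variant of the one-class SVM. We know of no earlier consistency or inconsistency theorem for a self-updating nearest neighbor rule.

Several of our ideas have precedents in probability. With a constant radius and $k=1$, the stored set grows like the continuum model of \citet{deijfen2003}, and larger $k$ gives a random form of threshold growth \citep{gravner1993}. The exponent $p+1$ also governs temporal connectivity in random geometric graphs with time-stamped edges \citep{brandenberger2025}. The proof of collapse is a critical droplet argument in the spirit of \citet{aizenman1988}, and Lemma \ref{lem_growth} uses canonical paths \citep{jerrum1989}. That a flat front is at rest when the threshold is one half is familiar from neural fields \citep{amari1977} and threshold dynamics \citep{merriman1994}.

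\section{Self-Updating Classifiers}
\label{sec_set}

Throughout, $p\ge2$. The known classes together have density $f$ on $\R^p$, and the unknown ones have density $f_0$. The observations $X_1,X_2,\dots$ are independent. The first $n$ are labeled as known and have density $f$. All later ones are unlabeled and have density
\[
g=(1-\varepsilon)f+\varepsilon f_0,\qquad 0\le\varepsilon<1 .
\]
A self-updating classifier consists of stored sets $S_t$ and acceptance regions $A_t$. We set $S_0=\emptyset$ and $A_t=\R^p$ for $t\le n$. For $t>n$, the region $A_t$ is computed from $t$ and $S_{t-1}$. If $X_t\in A_t$ then $S_t=S_{t-1}\cup\{X_t\}$, and otherwise $S_t=S_{t-1}$. Let $S_\infty=\bigcup_tS_t$. The type I and type II errors at time $t$ are
\[
\alpha_t=\int_{A_t^c}f(x)\,dx,\qquad \beta_t=\int_{A_t\setminus\supp(f)}f_0(x)\,dx .
\]

We write $B(x,r)$ for the closed Euclidean ball, $V$ for the volume of the unit ball, $|A|$ for Lebesgue measure, $\#S$ for cardinality and $\F_t=\sigma(X_1,\dots,X_t)$. The times $2^j<t\le2^{j+1}$ form \emph{epoch} $j$. Grid cubes are half-open, and the positive constants $c,C$ may change from line to line.

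Two standard facts are used repeatedly. A binomial variable $Z$ satisfies the Chernoff bound $P(Z\le EZ/2)\le e^{-EZ/8}$. By L\'evy's zero-one law, an event $H$ determined by the observations has probability one if, almost surely, $P(H\mid\F_t)\ge1/2$ for infinitely many $t$.

\section{The GEV and GPD Classifiers}
\label{sec_evt}

\subsection{Algorithm description}

Fix a nominal level $\alpha\in(0,1)$. Let $D_{(1)}(x)\le D_{(2)}(x)\le\dots$ be the distances from $x$ to the points stored so far. Both classifiers of \citet{vignotto2018} use a threshold $\tau_t$, which we recompute from $S_{t-1}$.

The GEVC takes the distance $D_i$ from each stored point to its nearest stored neighbor and fits the Weibull survival function $\exp\{-(d/\sigma)^a\}$ to these values. We take the fit to be by maximum likelihood. A point $x$ is accepted if
\[
D_{(1)}(x)\le\tau_t=\widehat\sigma\,\{\log(1/\alpha)\}^{1/\widehat a}.
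\]
The GPDC has an integer parameter $k$ and computes
\[
\widehat\xi(x)=\frac1k\sum_{i=1}^k\log\frac{D_{(i)}(x)}{D_{(k+1)}(x)},\qquad q(x)=D_{(k+1)}(x)\,k^{\widehat\xi(x)} .
\]
Its threshold $\tau_t$ is the $(1-\alpha/2)$-quantile of the leave-one-out values of $q$ on the stored set. A point is accepted if $q(x)\le\tau_t$ and $\widehat\xi(x)$ passes a further test, whose form will not matter.

Put $\nu=1/(k+1)$, with $k=1$ for the GEVC. Since $q\ge D_{(k+1)}(D_{(1)}/D_{(k+1)})^{\log k}$ and $\log k\le1/\nu$, every point accepted by either classifier satisfies
\begin{equation}\label{eq_acc}
D_{(1)}(x)\le\tau_t^{\,\nu}\,D_{(k+1)}(x)^{1-\nu}.
\end{equation}

\subsection{Limitation under self-updating}

We first show that thresholds of order $t^{-1/p}$ are too small, and then that both classifiers produce such thresholds as long as they store a positive share of the data.

\begin{lemma}\label{lem_null}
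Let $f$ and $f_0$ be bounded, $n\ge k+1$ and $C_0>0$. Suppose that, for all $t>n$, every $x\in A_t$ satisfies \eqref{eq_acc} with $C_0t^{-1/p}$ in place of $\tau_t$. Then almost surely $|\overline{S_\infty}|=0$ and $\#S_t/t\to0$.
\end{lemma}

\begin{proof}
Fix $x$. For $2^j\ge n$, let $h_j$ be the distance from $x$ to its $(k+1)$th nearest point in $S_{2^j}$. The ball $B(x,h_j)$ contains $k+1$ disjoint open balls of radius $\rho=h_j/(k+1)$, and one of them, say $B$, misses $S_{2^j}$. On $B$ we have $D_{(k+1)}\le2h_j$ from time $2^j$ on. We claim that there is a constant $L$ such that, if $h_j\ge L2^{-j/p}$, then with probability at least $1/2$ given $\F_{2^j}$ the concentric open ball of radius $\rho/2$ misses $S_\infty$.

Consider an epoch $l\ge j$ and put $\tau=C_02^{-l/p}$. For large $L$ we have $\tau\le\rho/2$. Suppose that a concentric ball $B'\subseteq B$ contains no stored point when the epoch starts. From a point stored in $B'$ during the epoch, go to its nearest stored neighbor at its time of arrival, and repeat until $B'$ is left. Reversing the order gives stored points $y_0\notin B'$ and $y_1,y_2,\ldots\in B'$, where $y_1,y_2,\dots$ arrived in this order during the epoch. By \eqref{eq_acc}, the steps $d_i=\|y_i-y_{i-1}\|$ are at most $d^*=\tau^\nu(2h_j)^{1-\nu}$. For $i>k$ we also have $D_{(k+1)}(y_i)\le d_{i-k}+\dots+d_i$ when $y_i$ arrives. Young's inequality $\tau^\nu D^{1-\nu}\le C_k\tau+D/(2k+2)$ then gives
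\[
d_i\le C_k\tau+\tfrac12\max(d_{i-k},\dots,d_i),\qquad\text{and hence}\qquad d_i\le2C_k\tau+2^{-\lfloor(i-1)/k\rfloor}d^* .
\]
So all steps after the first $C\log(\rho/\tau)$ have length at most $(2C_k+1)\tau$.

Since $2^l\tau^p$ is constant, the expected number of chronologically ordered sequences of $m$ observations of the epoch that start in $B$ and have steps of at most this length is bounded by $(\rho/\tau)^pC^m/m!$. This is at most $\tau/\rho$ for $m=\lceil C'\log(\rho/\tau)\rceil$ with $C'$ large. Outside an event of probability $\tau/\rho$, the radius of the empty ball therefore decreases during the epoch by at most
\[
2kd^*+C\tau\log(\rho/\tau)\le C\rho\,(\tau/\rho)^\nu .
\]
Summing over $l\ge j$, the total decrease is at most $C\rho L^{-\nu}$, except with probability $C/L$. This proves the claim.

The probability that $B(x,L2^{-j/p})$ contains none of $X_1,\dots,X_{2^j}$ is bounded away from zero for large $j$. That this happens for infinitely many $j$ is, up to a null set, a tail event, so it has probability one. By the claim and L\'evy's law, almost surely there are arbitrarily large $j$ for which $B(x,h_j)$ contains an open ball of radius $h_j/(2k+2)$ that misses $S_\infty$. If $h_j\to0$, it follows that $x$ is not a density point of $\overline{S_\infty}$. If $h_j\not\to0$, a neighborhood of $x$ contains at most $k$ stored points, and the same conclusion holds. Fubini's theorem and the Lebesgue density theorem give $|\overline{S_\infty}|=0$ almost surely.

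By \eqref{eq_acc}, each $x\notin\overline{S_\infty}$ is eventually rejected, so $\int_{A_t}g\to0$. The strong law for bounded martingale differences gives
\begin{equation}\label{eq_mart}
\#S_t=\sum_{s=n+1}^t\int_{A_s}g(x)\,dx+o(t)\qquad\text{almost surely},
\end{equation}
which completes the proof.
\end{proof}

\begin{theorem}\label{thm_evt}
Let $f$ and $f_0$ be bounded densities with a finite moment of some order $\gamma>0$. Fix any $\alpha\in(0,1)$, $k\ge1$ and $n\ge k+2$. For the self-updating GEVC and GPDC, almost surely
\[
\liminf_{t\to\infty}\frac{\#S_t}{t}=0\qquad\text{and}\qquad\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\alpha_s=1 .
\]
\end{theorem}

\begin{proof}
Relation \eqref{eq_mart} holds for every self-updating classifier, and $\int_{A_s}g\ge(1-\varepsilon)(1-\alpha_s)$. It is thus enough to show that $E=\{\#S_t\ge\eta t\text{ for all }t\}$ is a null event for each $\eta>0$. We prove below that $\sup_tt^{1/p}\tau_t<\infty$ almost surely on $E$. For an integer $C_0$, modify the classifier so that it rejects everything whenever $\tau_t>C_0t^{-1/p}$. Lemma \ref{lem_null} applies to the modification, which agrees with the original on $\{\sup_tt^{1/p}\tau_t\le C_0\}$. Hence $\#S_t/t\to0$ almost surely on $E$, and so $P(E)=0$.

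We now bound the thresholds on $E$, with constants that may be random. For the GPDC, choose $R$ so that eventually fewer than $\alpha\eta t/8$ of the first $t$ observations lie outside $[-R,R]^p$. Cover this box by at most $\alpha\eta t/\{8(k+1)\}$ cubes of diameter $Ct^{-1/p}$. Since $q\le D_{(k+1)}$, a stored point in the box whose leave-one-out value exceeds this diameter lies in a cube with at most $k+1$ stored points. So at most a fraction $\alpha/4$ of all values exceed $Ct^{-1/p}$, which bounds $\tau_{t+1}$.

For the GEVC, put $U_i=t^{1/p}D_i$ and $Y_i=1+\|X_i\|$, and let $\phi(a)$ be the logarithm of the average of $U_i^a$ over $S_t$. The balls $B(X_i,D_i/2)$ have disjoint interiors, and $D_i\le CY_i$ because $X_1$ and $X_2$ are stored. Therefore
\[
\sum_{X_i\in S_t}D_i^pY_i^{-p-1}\le C\int(1+\|y\|)^{-p-1}dy<\infty .
\]
Choose $b\in(0,p)$ with $(p+1)b/(p-b)\le\gamma$. Young's inequality gives $U_i^b\le U_i^pY_i^{-p-1}+Y_i^\gamma$, and so $\phi(b)\le C$ by the law of large numbers.

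For $t$ in epoch $j$ we have $\phi'(0)\ge-Z_j/(\eta t)$, where
\[
Z_j=\sum_{i\ne i'\le2^{j+1}}\log^+\frac{2^{-j/p}}{\|X_i-X_{i'}\|}.
\]
Given one of its two points, each summand has first and second moments $O(2^{-j})$. Thus $Z_j$ has mean and variance $O(2^j)$, and $Z_j=O(2^j)$ almost surely by Chebyshev's inequality and the Borel--Cantelli lemma. So $\phi'(0)\ge-C$. As $\phi$ is convex with $\phi(0)=0$, the two bounds imply $\phi'(0)\le\phi'(b/2)\le C$.

The likelihood equations are
\[
1/\widehat a=\phi'(\widehat a)-\phi'(0),\qquad\log(t^{1/p}\widehat\sigma)=\phi(\widehat a)/\widehat a .
\]
The first gives $1/\widehat a\le\max\{2/b,\ \phi'(b/2)-\phi'(0)\}\le C$. The second then gives $\log(t^{1/p}\widehat\sigma)\le\phi'(\widehat a)=\phi'(0)+1/\widehat a\le C$. Hence $\tau_{t+1}\le Ct^{-1/p}$.
\end{proof}

The theorem includes $\varepsilon=0$, where every observation is known. It does not conflict with the results of \citet{vignotto2018}, which concern independent training data.

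\section{Life-Long Consistency}
\label{sec_cons}

\subsection{General setting}

We now ask which thresholds work. For sequences $r(t)>0$ and $k(t)\ge1$, the latter not necessarily integer, consider the rule
\begin{equation}\label{eq_rule}
A_t=\big\{x:\#\{S_{t-1}\cap B(x,r(t))\}\ge k(t)\big\},\qquad t>n .
\end{equation}
Put $\lambda(t)=t\,r(t)^p$ and $u(t)=\lambda(t)/k(t)$. The schedule $(r,k)$ is \emph{regular} if $r$ is regularly varying and decreases to zero, and $k$ and $u$ are nondecreasing. We assume this throughout the section. A subscript $j$ on $r,k,\lambda,u$ denotes the value at $t=2^j$. The monotonicity assumptions imply
\begin{equation}\label{eq_ratio}
2^{-1/p}\le\frac{r_{j+1}}{r_j}\le1,\qquad\frac{\lambda_{j+1}}{\lambda_j},\ \frac{k_{j+1}}{k_j},\ \frac{u_{j+1}}{u_j}\in[1,2].
\end{equation}

We call the rule \emph{life-long consistent} if, for every density $f$, every bounded density $f_0$ and every $\varepsilon\in[0,1)$,
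\[
\sup_{t>n}\,(\alpha_t+\beta_t)\stackrel{P}{\to}0,\qquad n\to\infty .
\]
We will show that this is equivalent to the two conditions
\begin{align}
&u(t)\to\infty\quad\text{and}\quad k(t)\,u(t)^p/\log\log t\to\infty,\tag{A}\label{condA}\\
&\textstyle\sum_tr(t)^{p+1}/k(t)<\infty.\tag{B}\label{condB}
\end{align}
By Cauchy condensation, \eqref{condB} is the same as $\sum_jr_ju_j<\infty$.

\subsection{Collapse of the known classes}

During epoch $j$ the stored set advances into empty space by about $r_ju_j$. The next lemma is the upper bound.

\begin{lemma}\label{lem_speed}
Let $B$ be an open ball of radius at most $\rho$ on which $g\le M$, and let $y\ge0$. Suppose that $2^j\ge n$ or that $f=0$ on $B$. Given $\F_{2^j}$, if $S_{2^j}$ misses $B$, then with probability at least $1-e^{-y}$ all points of $S_{2^{j+1}}$ are within distance
\[
\Delta_j=C_p\,r_j\Big\{1+Mu_j+\frac{\log^+(\rho/r_j)+y}{k_j}\Big\}
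\]
of $B^c$, where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
Use a grid of side $r_j$ and put $k'=\lceil3^{-p}k_j\rceil$. When a cube inside $B$ receives its first stored point, one of the surrounding cubes already holds $k'$ stored points. Let $l$ be the least positive integer with
\[
lk'\ge e^23^pM\lambda_j+p\log^+(2\rho/r_j)+y .
\]
Suppose that a point is stored farther than $(l+1)\sqrt p\,r_j$ from $B^c$. Tracing back from its cube $v_0$, we find successively touching cubes $v_0,\dots,v_l$ inside $B$ such that $v_i$ received $k'$ stored points before $v_{i-1}$ received any. The epoch thus contains $lk'$ observations that fall, in chronological order, in prescribed cubes. For given cubes this has probability at most
\[
\binom{2^j}{lk'}(Mr_j^p)^{lk'}\le\Big(\frac{eM\lambda_j}{lk'}\Big)^{lk'}\le3^{-pl}e^{-lk'} .
\]
There are at most $(2\rho/r_j)^p3^{pl}$ sequences of cubes, so the total probability is at most $e^{-y}$. Finally, $(l+1)\sqrt p\,r_j\le\Delta_j$ for a suitable $C_p$.
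\end{proof}

A gap of radius about $r_ju_j$ can therefore be permanent. To create one, it is enough to keep a thin shell around it free of data. This has probability of order $\exp(-Ck_ju_j^p)$, and there are about $\log t$ epochs in which to try.

\begin{theorem}[Collapse]\label{thm_collapse}
For each regular schedule there is $c_0>0$ with the following property. If $f,f_0\le M$ and
\[
\liminf_{t\to\infty}\frac{k(t)\,u(t)^p}{\log\log t}<\frac{c_0}{M(1+M)^{p-1}},
\]
then for every $n$, almost surely, $|\overline{S_\infty}|=0$ and $\alpha_t\to1$.
\end{theorem}

\begin{proof}
By monotonicity, there are infinitely many integers $J$ with
\begin{equation}\label{eq_J}
M(1+M)^{p-1}k_Ju_J^p\le c_0\log J .
\end{equation}
Along them, $\lambda_J$ and $u_J$ are $O(\log J)$. The regularly varying sequence $\lambda$ is thus slowly varying, so that $r_{j+1}/r_j\to2^{-1/p}$ and $u_{j+1}/u_j\to1$.

Fix $x$ and let $H=\{x\notin\overline{S_\infty}\}$. Suppose that $j$ is large and that $S_{2^j}$ misses $B(x,\rho)$. Apply Lemma \ref{lem_speed} to shrinking concentric balls in the epochs $l\ge j$, with $y=2+l-j$. The failure probabilities sum to less than $1/2$. Since $\log^+z\le\sqrt z$ and $u\ge u(1)$, we have $\sum_{l\ge j}\Delta_l\le C\{(1+M)r_ju_j+\sqrt{r_j\rho}\}$. Hence there is $C_1$, depending only on $p$ and $u(1)$, such that for large $j$
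\begin{equation}\label{eq_hole}
\rho\ge C_1(1+M)r_ju_j\ \text{ and }\ S_{2^j}\cap B(x,\rho)=\emptyset\quad\Longrightarrow\quad P(H\mid\F_{2^j})\ge1/2 .
\end{equation}

Take a large $J$ satisfying \eqref{eq_J}. Put $\bar r(t)=(\lambda_J/t)^{1/p}$, so that $\bar r(t)\ge r(t)$ for $t\le2^J$. Let $L=C_1(1+M)u_J$ and $b=\lceil3\log_2J\rceil$. For each multiple $j$ of $b$ in $[J/2,J]$, set $\rho_j=L\bar r(2^j)$. Let $E_j$ be the event that no $X_t$ with $2^{j-b}<t\le2^j$ falls in the shell
\[
\{y:\rho_j-\bar r(t)\le\|y-x\|\le\rho_j\}.
\]
The volumes of these shells sum to at most $pV\rho_j^{p-1}\sum_{t\le2^j}\bar r(t)\le2pVL^{p-1}\lambda_J$, where we used $p\ge2$. Each shell has probability at most $1/2$ for large $J$. With $c_0=1/(8pVC_1^{p-1})$ we obtain from \eqref{eq_J}
\[
P(E_j)\ge\exp(-4pVML^{p-1}\lambda_J)\ge J^{-1/2}.
\]
The events $E_j$ are independent and their number is of order $J/\log J$. So one of them occurs with probability tending to one. Moreover, the probability that for one of these $j$ some $X_t$ with $t\le2^{j-b}$ lies in $B(x,\rho_j)$ is at most $J2^{-b}MVL^p\lambda_J\to0$.

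Suppose that $E_j$ occurs and that there is no such early point. A first stored point in $B(x,\rho_j)$, arriving at a time $t\le2^j$, would have $t>2^{j-b}\ge n$. It would be within $\bar r(t)$ of a stored point outside the ball, and hence in the shell. So $S_{2^j}$ misses $B(x,\rho_j)$, and \eqref{eq_hole} applies. Letting $J\to\infty$, L\'evy's law gives $P(H)=1$.

By Fubini's theorem, $|\overline{S_\infty}|=0$ almost surely. Every point outside $\overline{S_\infty}$ is eventually rejected, so $\alpha_t\to1$.
\end{proof}

\subsection{Survival and invasion}

For the converse we need a lower bound on the growth of the stored set, with a failure probability that matches the cost of a shell.

Let $w_j$ be the power of two with $2\sqrt p\,w_j\le r_{j+2}<4\sqrt p\,w_j$, and let $\kappa_j=\lceil k_{j+2}\rceil$. By \eqref{eq_ratio},
\[
w_{j+1}/w_j\in\{1/2,1\},\qquad c\lambda_j\le2^jw_j^p\le\lambda_j,\qquad\kappa_j\le5k_j .
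\]
The \emph{cells} of epoch $j$ are the dyadic cubes of side $w_j$. A cell is \emph{full} once it holds $\kappa_j$ stored points. From then until time $2^{j+2}$, the cell and all cells sharing a face with it lie in the acceptance region. Let $W_j$ be the union of the cells that are full at the end of epoch $j$. Then
\begin{equation}\label{eq_W}
W_j\subseteq A_t\qquad\text{for all $t$ in epoch $j+1$.}
\end{equation}

A \emph{block} of epoch $j$ is a cube $Q$ made of $K^p$ cells. With $\zeta=6^{-p}/2$, it is \emph{filled} if $|Q\cap W_j|\ge(1-\zeta)|Q|$. A block $Q'$ of epoch $j-1$ \emph{overlaps} $Q$ if $|Q\cap Q'|\ge2\zeta\max(|Q|,|Q'|)$. If such a $Q'$ is filled, then $|Q\cap W_{j-1}|\ge\zeta|Q|$.

Given $m>0$, a cell is \emph{rich} if each observation of the epoch falls in it with probability at least $mw_j^p$. The canonical path between two cells of $Q$ adjusts the coordinates one after the other, and it has at most $pK$ cells. The epoch is \emph{perfect} for $Q$ if, for every canonical path of rich cells in $Q$, its observations include in chronological order $\kappa_j$ points in the first cell, then $\kappa_j$ in the second, and so on. Paths of one cell are included. A perfect epoch has two consequences.
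\begin{itemize}
\item[(a)] Every rich cell of $Q$ that lies in $W_{j-1}$ lies in $W_j$. If $2^{j+1}\le n$, every rich cell of $Q$ lies in $W_j$.
\item[(b)] If all cells of $Q$ are rich and $Q$ meets $W_{j-1}$, then $Q\subseteq W_j$.
\end{itemize}

\begin{lemma}\label{lem_growth}
There are $c_1,c_2,C>0$, depending only on $m$ and $p$, such that the following holds for any block $Q$ of epoch $j$ with $K\le c_1u_j$.
\begin{enumerate}
\item The epoch is perfect for $Q$ with probability at least $1-Ce^{-c_2\lambda_j}$.
\item If all cells of $Q$ are rich and $Q'$ overlaps $Q$, the probability that $Q'$ is filled and $Q$ is not is at most $\exp(-c_2\lambda_jK^{p-1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
A path requires at most $pK\kappa_j\le5pc_1\lambda_j$ successive hits. Each observation provides the next hit with conditional probability at least $mw_j^p$. For small $c_1$, the Chernoff bound shows that the path fails with probability at most $e^{-c\lambda_j}$. There are at most $K^{2p}\le\lambda_j^{2p}$ paths, which gives the first part.

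For the second part, condition on $\F_{2^j}$ and assume that $Q'$ is filled. Call a cell of $Q$ available if it is not full and either lies in $W_{j-1}$ or shares a face with a full cell. An observation that hits an available cell is stored, so there are at most $\kappa_jK^p\le5c_1\lambda_jK^{p-1}$ such hits.

While fewer than $(1-\zeta)K^p$ cells are full, at least $\zeta^2K^{p-1}/(2p)$ are available. This is clear if at most $\zeta K^p/2$ cells are full, because at least $\zeta K^p$ cells lie in $W_{j-1}$. Otherwise at least $\zeta^2K^{2p}/2$ canonical paths lead from a full cell to one that is not full. Each contains an available cell, and a given cell lies on at most $pK^{p+1}$ canonical paths.

The probability that $Q$ is not filled is therefore at most the probability that a binomial variable with mean at least $c\lambda_jK^{p-1}$ does not exceed $5c_1\lambda_jK^{p-1}$. For small $c_1$, the Chernoff bound completes the proof.
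\end{proof}

\begin{theorem}[Survival]\label{thm_survival}
If \eqref{condA} holds, then $\sup_{t>n}\alpha_t\stackrel{P}{\to}0$ as $n\to\infty$, for all densities $f$ and $f_0$ and all $\varepsilon\in[0,1)$.
\end{theorem}

\begin{proof}
\emph{Step 1: removing regions of low density.} Fix $\eta>0$ and a finite union $R$ of unit dyadic cubes with $\int_Rf\ge1-\eta$. Call a dyadic cube in $R$ of side at most one \emph{heavy} if the average of $f$ is at least $\eta/|R|$ on it and on all its dyadic ancestors of side at most one. Heavy cells are rich for $m=(1-\varepsilon)\eta/|R|$. Let $G(w)$ be the union of the heavy cubes of side $w$, and let $G=\bigcap_wG(w)$. The set $R\setminus G$ is a disjoint union of cubes on which $f$ has average below $\eta/|R|$, so $\int_Gf\ge1-2\eta$. Since $f$ is integrable and $\eta$ is arbitrary, it suffices to show that $\sup_{t>n}|G\setminus A_t|\stackrel{P}{\to}0$.

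\emph{Step 2: choosing the blocks.} Let $K_j\ge1$ be the least power of two with $c_2\lambda_jK_j^{p-1}\ge2\log j$. Condition \eqref{condA} gives $K_j=o(u_j)$, and in particular $K_j\le\lambda_j$ for large $j$. Also $K_jw_j\to0$, because $K_j>1$ forces $\lambda_j$ and $K_j$ to be $O(\log j)$. Let $Q_j(x)$ be the dyadic cube of side $K_jw_j$ that contains $x$. By \eqref{eq_ratio}, consecutive sides have a ratio in $[1/4,2]$, so $Q_{j-1}(x)$ overlaps $Q_j(x)$. Define $j_0$ by $2^{j_0+1}\le n<2^{j_0+2}$, and let $n$ be large.

\emph{Step 3: following one point.} Fix $x\in G$. Call epoch $j$ \emph{clean} if all cells of $Q_j(x)$ are heavy, and perfect if it is perfect for $Q_j(x)$. Call $x$ \emph{lost} if one of the following happens:
\begin{itemize}
\item epoch $j_0$ is not perfect;
\item some epoch $j>j_0$ is not perfect, and one of the epochs $j-1,j,j+1$ is not clean;
\item for some clean epoch $j>j_0$, the block $Q_{j-1}(x)$ is filled and $Q_j(x)$ is not.
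\end{itemize}
If $x$ is not lost, we claim that for all $j\ge j_0$
\begin{equation}\label{eq_ind}
j\text{ perfect}\ \Longrightarrow\ x\in W_j,\qquad\quad j\text{ clean}\ \Longrightarrow\ Q_j(x)\text{ is filled}.
\end{equation}
For $j=j_0$ this follows from (a). Let $j>j_0$ and assume \eqref{eq_ind} for $j-1$. If $j$ is not perfect, then $j-1$ and $j$ are clean, so $Q_{j-1}(x)$ is filled, and then so is $Q_j(x)$. If $j$ and $j-1$ are both perfect, then $x\in W_{j-1}$, and (a) and (b) give \eqref{eq_ind}. If $j$ is perfect and $j-1$ is not, then both are clean and $Q_{j-1}(x)$ is filled, so (b) gives $Q_j(x)\subseteq W_j$. This proves the claim.

Let $N$ be the set of lost points, and let $F_j$ be the union of the dyadic blocks of side $K_jw_j$ in $R$ for which epoch $j$ is not perfect. By \eqref{eq_W} and \eqref{eq_ind},
\begin{equation}\label{eq_split}
\sup_{t>n}|G\setminus A_t|\le|N|+\sup_{j\ge j_0}|F_j| .
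\end{equation}

\emph{Step 4: the lost points.} If epoch $j$ is not clean for $x\in G$, then the heavy cube $Q_j(x)$ contains a cell that is not heavy. The set of such $x$ has measure at most $K_j^p\,|G(K_jw_j)\setminus G(w_j)|$. Lemma \ref{lem_growth} and \eqref{eq_ratio} therefore give
\[
E|N|\le Ce^{-c_2\lambda_{j_0}}+C\sum_{j>j_0}j^{-2}+C\sum_{j\ge j_0-1}e^{-c_2\lambda_j/2}K_j^p\,|G(K_jw_j)\setminus G(w_j)| .
\]
The last measure is the sum of $b_i=|G(2^{1-i})\setminus G(2^{-i})|$ over all $i$ with $w_j\le2^{-i}<K_jw_j$. For such $i$ and large $j$ we have $1\le2^{j-ip}\le\lambda_j^{p+1}$, and so
\[
e^{-c_2\lambda_j/2}K_j^p\le C\lambda_j^{-p-1}\le C2^{-(j-ip)} .
\]
Each $b_i$ thus has a bounded total coefficient. As $\sum_ib_i\le|R|$, the last series converges, and $E|N|\to0$ as $n\to\infty$.

\emph{Step 5: the imperfect blocks.} By Lemma \ref{lem_growth}, the mean and the variance of $|F_j|$ are at most $Ce^{-c_2\lambda_j}$. Changing one observation affects at most two blocks, so the Efron--Stein inequality also bounds the variance by $2^j(2K_j^pw_j^p)^2\le4\lambda_j^{2p+2}2^{-j}$. The geometric mean of the two bounds is at most $C2^{-j/2}$. Chebyshev's inequality now gives $\sup_{j\ge j_0}|F_j|\stackrel{P}{\to}0$, and \eqref{eq_split} completes the proof.
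\end{proof}

The growth that repairs gaps also carries the stored set into the unknown classes.

\begin{theorem}[Invasion]\label{thm_invasion}
Suppose that \eqref{condA} holds and \eqref{condB} fails. Let $f$ and $f_0$ be continuous, and let $x$ belong to a connected component of $\{g>0\}$ that meets $\{f>0\}$. Then
\[
\lim_{n\to\infty}\ \liminf_{t\to\infty}P(x\in A_t)=1 .
\]
\end{theorem}

\begin{proof}
Join a point $z$ with $f(z)>0$ to $x$ by a polygonal path in $\{g>0\}$. Choose $m>0$ such that $g\ge m$ near the path and $f\ge m$ near $z$. Put $\ell_j=c'\min(r_ju_j,1)$ for a small $c'>0$. Then $\sum_j\ell_j=\infty$, $\ell_{j+1}/\ell_j\in[1/2,2]$ and $\ell_j/w_j\to\infty$. With $j_0$ as above, choose points $z_j$ on the path such that $z_{j_0}=z_{j_0+1}=z$, $\|z_{j+1}-z_j\|\le\ell_j/4$, and $z_j=x$ for all large $j$.

Let $Q_j$ be the block with $K_j=2\lceil\ell_j/w_j\rceil+1$ centered at the cell of $z_j$. For large $n$ its side is at most $3\ell_j$. The set $Q_j\cap Q_{j+1}$ contains the cube of side $\ell_j$ centered at $z_{j+1}$, so consecutive blocks overlap. For small $c'$, all their cells are rich and $K_j\le c_1u_j$. Moreover $\lambda_jK_j^{p-1}/\log j\to\infty$. This follows from \eqref{condA} when $r_ju_j\le1$, and from $\lambda_j^{p+1}\ge2^j(r_ju_j)^p$ otherwise.

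By (a) and Lemma \ref{lem_growth}, all $Q_j$ with $j\ge j_0$ are filled, with probability tending to one as $n\to\infty$. On this event, (b) gives $x\in W_j$ for every large $j$ that is perfect for $Q_j$. The probability of an imperfect epoch tends to zero as $j\to\infty$, so the result follows from \eqref{eq_W}.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm_main}
For a regular schedule, the rule \eqref{eq_rule} is life-long consistent if and only if \eqref{condA} and \eqref{condB} hold.
\end{theorem}

\begin{proof}
Assume both conditions. Theorem \ref{thm_survival} controls $\alpha_t$. For $\beta_t$, fix $x\notin\supp(f)$ and a ball of radius $\rho$ around $x$ that misses $\supp(f)$. Apply Lemma \ref{lem_speed} with $M=\sup f_0$ and $y=j$ in all epochs $j\ge\lfloor\log_2n\rfloor$. Since $\log^+(\rho/r_j)=O(j)$, we have $\Delta_j=O(r_ju_j+jr_j/k_j)$. The term $jr_j/k_j$ is at most $r_ju_j$ if $\lambda_j\ge j$, and at most $j(j2^{-j})^{1/p}$ otherwise. Hence $\sum_j\Delta_j<\infty$ by \eqref{condB}. With probability tending to one, no point is ever stored within $\rho/2$ of $x$, and $x$ is never accepted. Dominated convergence gives $E\sup_{t>n}\beta_t\to0$.

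Conversely, let $f=f_0$ be uniform on a cube of volume $1/M$. If $u$ is bounded, Markov's inequality gives $P(x\in A_{n+1})\le MV\sup_tu(t)$, so consistency fails for small $M$. If the second part of \eqref{condA} fails, Theorem \ref{thm_collapse} gives $\alpha_t\to1$ for small $M$. Finally, suppose that \eqref{condA} holds and \eqref{condB} fails. Take $f$ continuous with compact support, $f_0$ normal and $\varepsilon>0$. Theorem \ref{thm_invasion} and Fatou's lemma give
\[
\liminf_{n\to\infty}E\sup_{t>n}\beta_t\ge\int_{\supp(f)^c}f_0(x)\,dx>0 .\qedhere
\]
\end{proof}

\section{The Half-Threshold Classifier}
\label{sec_half}

Among the schedules that satisfy \eqref{condA} there is a dilemma. Under \eqref{condB} the stored set hardly moves, and otherwise it follows any path of positive density, however faint. We can escape the dilemma by allowing a fixed type I error. Choose a density level $\theta>0$ and a slowly varying radius $r(t)\downarrow0$ with $\sum_tr(t)/t=\infty$, for instance $r(t)=1/\log t$. The algorithm is as follows.
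\begin{enumerate}
\item Count the stored points within distance $r(t)$ of the new point $X_t$.
\item If the count is at least $k(t)=\frac12\theta\,tVr(t)^p$, mark $X_t$ as known and store it. Otherwise mark it as unknown.
\end{enumerate}
With independent training data this rule would estimate the level set at height $\theta/2$. Under self-updating, only half of a ball centered on the boundary of the acceptance region receives new points, and the boundary comes to rest at height $\theta$.

\begin{theorem}\label{thm_half}
Let $f$ and $f_0$ be uniformly continuous. Let $U$ be a bounded open set with $f<\theta/2$ on $U^c$ and $g<\theta$ on $\partial U$. Suppose that
\[
U_+=\{x\in U:g(x)>\theta\}\qquad\text{and}\qquad U_-=\{x\in U:g(x)<\theta\}
\]
have finitely many connected components, that each component of $U_+$ meets $\{f>\theta/2\}$, and that each component of $U_-$ meets $\{f<\theta/2\}$. Then, with probability tending to one as $n\to\infty$:
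\begin{enumerate}
\item $A_t\subseteq U$ for all $t>n$;
\item every compact subset of $U_+$ lies in $A_t$, and every compact subset of $U_-$ lies in $A_t^c$, for all large $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Uniformly continuous densities vanish at infinity and are bounded, say by $M$. For $t\ge n$ put
\[
\pi_t(y)=\frac1t\sum_{s=n+1}^t\mathbf 1\{y\in A_s\},\qquad v_t=\frac nt\,f+\pi_t\,g\le M,
\]
and let $\bar v_t(x)$ be the average of $v_t$ over $B(x,r(t+1))$.

\emph{Step 1: removing the noise.} For a cube $Q$, the quantity $\#(S_t\cap Q)-t\int_Qv_t$ is a sum of $t$ martingale differences with fourth moments at most $\int_Q(f+g)$. By Burkholder's inequality its fourth moment is at most $Ct^2\int_Q(f+g)$. Sum over a grid of side $r(t+1)/\log t$. With probability at least $1-Ct^{-6/5}$, all these quantities are at most $t^{4/5}$ in absolute value. A ball of radius $r=r(t+1)$ meets $O(\log^pt)$ grid cubes, and those on its boundary have total volume $O(r^p/\log t)$. Since $r$ is slowly varying, there is a deterministic sequence $\delta_t\downarrow0$, not depending on $n$, such that with probability $1-O(n^{-1/5})$, for all $t\ge n$ and all $x$,
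\begin{equation}\label{eq_det}
\bar v_t(x)\ge\theta/2+\delta_t\ \Longrightarrow\ x\in A_{t+1},\qquad\bar v_t(x)\le\theta/2-\delta_t\ \Longrightarrow\ x\notin A_{t+1}.
\end{equation}
The rest of the proof is deterministic and takes place on this event.

\emph{Step 2: the initial phase.} Fix $\eta>0$ and an integer $L$. We claim that, for large $n$, points with $\min(f,g)\ge\theta/2+\eta$ are accepted and points with $f\le\theta/2-\eta$ are rejected at all times in $(n,Ln]$. The same inequality holds with $\eta/2$ on a ball of fixed radius around such a point. Suppose that a concentric smaller ball has received the claimed decision at all times in $(n,t]$. On it we have $v_t\ge\theta/2+\eta/2$ or $v_t\le\theta/2-\eta/2$, respectively. Since $|v_s-v_t|\le M(s-t)/s$ for $s\ge t$, \eqref{eq_det} shows that the decision persists until time $\{1+\eta/(4M)\}t$, once the radius is reduced by $r(n)$. Starting from $t=n$, a bounded number of repetitions reaches $Ln$. As $r(n)\to0$, the claim follows.

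\emph{Step 3: locked balls.} Given $\eta,R>0$, call $B(z,R)$ \emph{high} if $g\ge\theta+\eta$ on $B(z,2R)$, and \emph{low} if $g\le\theta-\eta$ there. Let $L$ be a large integer and $\omega=1/L$. Consider times $t$ with $n/t\le\omega$, $\delta_t\le\omega$ and $r(t)\le\omega R$. At such a time, call a high ball \emph{locked} if $\pi_t\ge1-\omega$ on it, and a low ball locked if $\pi_t\le\omega$ on it.

Let $r=r(t+1)$ and $x\in B(z,R+\omega r)$. Then $B(x,r)\subseteq B(z,2R)$. Every $y\in B(x,r)$ with $\langle y-x,z-x\rangle\ge4\omega r\|z-x\|$ lies in $B(z,R)$, so this ball covers a proportion at least $1/2-C\omega$ of $B(x,r)$. For a locked high or low ball we obtain, respectively,
\[
\bar v_t(x)\ge(\tfrac12-C\omega)(1-\omega)(\theta+\eta),\qquad\bar v_t(x)\le\omega M+(\tfrac12+C\omega+\omega)(\theta-\eta).
\]
Choose $L$, depending only on $\eta,\theta,M,p$, so that the first bound exceeds $\theta/2+\omega$ and the second is below $\theta/2-\omega$. By \eqref{eq_det}, all of $B(z,R+\omega r)$ is accepted at time $t+1$ in the high case and rejected in the low case. A locked ball therefore stays locked and keeps its decision forever.

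The larger ball $B(z,R+\omega r(Lt))$ receives this decision throughout $(t,Lt]$. So every ball $B(z',R)$ of the same type with $\|z'-z\|\le\omega r(Lt)$ is locked at time $Lt$. Since $\sum_ir(L^it)=\infty$, locking spreads in finite time along any polygonal path of centers of balls of the same type.

\emph{Step 4: conclusion.} In each component of $U_+$ and $U_-$ pick a point with $f>\theta/2$ or $f<\theta/2$, respectively. For small $\eta$ and $R$, the balls of radius $R$ around the points in $U_+$ are high and satisfy $f\ge\theta/2+\eta$. The balls around the points in $U_-$ and around all points of $\partial U$ are low, and $f\le\theta/2-\eta$ on them and on $U^c$. By Step 2, for large $n$ all these balls receive the right decision up to time $Ln$ and are then locked.

In particular, no point within $R$ of $\partial U$ is ever accepted. For any other $x\in U^c$ we have $B(x,r(t+1))\subseteq U^c$. As long as no point of $U^c$ has been accepted, $v_t\le f\le\theta/2-\eta$ there. The first assertion follows by induction on $t$.

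Now let $x\in U_+\cup U_-$, and join it to the chosen point of its component by a polygonal path inside the component. For new and smaller values of $\eta$ and $R$, all balls centered on the path have the same type. On the first of them, $\pi_t$ tends uniformly to one or to zero, so it is eventually locked for the new values as well. By Step 3, a neighborhood of $x$ eventually receives the right decision forever. Compactness gives the second assertion.
\end{proof}

The limit $U_+$ does not depend on $n$ or on the labeled points, which only select the components that count as known. Outside $U$ the unknown classes may form clusters of any height, and their density may be positive everywhere.

\section{Application}
\label{sec_app}

\subsection{Common schedules}

For $k=1$, Theorem \ref{thm_main} replaces the conditions of \citet{devroye1980} by
\[
\frac{t\,r(t)^p}{(\log\log t)^{1/p}}\to\infty,\qquad\sum_tr(t)^{p+1}<\infty .
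\]
On independent data, a fixed nominal level corresponds to $r(t)=Ct^{-1/p}$. By Theorem \ref{thm_collapse}, this schedule collapses for every $C$ and all bounded densities. The failure in Theorem \ref{thm_evt} is thus not cured by supplying thresholds of the correct order from outside. The radius $(\log t/t)^{1/p}$, customary in support estimation, is life-long consistent. The bandwidth $t^{-1/(p+4)}$, customary in density estimation, leads to invasion.

More generally, let $r(t)=t^{-a}$ and $k(t)=t^b$ with $a>0$, $b\ge0$ and $pa+b\le1$. This rule is life-long consistent exactly when
\[
pa+b<1<(p+1)a+b .
\]

\subsection{A normal class in background noise}

Let $f$ be a normal density, and choose $\theta_\alpha$ so that the ellipsoid $\{f>\theta_\alpha\}$ has probability $1-\alpha$. It has minimum volume among all regions with type I error $\alpha$. Let $f_0$ be uniformly continuous, equal to a constant $b\ge0$ on an open ball $U$, and otherwise arbitrary. Put $\theta=(1-\varepsilon)\theta_\alpha+\varepsilon b$. Assume that $\max f>\theta/2$ and that $f<\min(\theta_\alpha,\theta/2)$ outside $U$.

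Theorem \ref{thm_half} applies with $U_+=\{f>\theta_\alpha\}$. For a large but finite labeled sample, with high probability, $|A_t\,\triangle\,U_+|\to0$ and $\alpha_t\to\alpha$ as $t\to\infty$, and no object outside $U$ is ever accepted.

\section{Conclusion}

Thresholds that are correct for independent training data can fail once a classifier learns from its own decisions. For nearest neighbor rules with regular schedules there are two opposite failures caused by the feedback, collapse and invasion, and Theorem \ref{thm_main} gives the exact range between them. At a fixed type I error, a slowly shrinking radius and a halved threshold let the classifier learn its limiting region from unlabeled data.

Some questions remain open. Theorem \ref{thm_evt} gives an upper limit and keeps $k$ fixed. We have not shown that the type I error of the recalibrated GEVC and GPDC converges, nor treated the GPDC with growing $k$. The results are asymptotic with constants that depend on $p$, and collapse may be very slow in high dimension. The shell estimate changes for $p=1$, which we have excluded. Finally, the half-threshold classifier takes $\theta$ as an input, and it would be useful to learn this level from the stream.

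\end{document}
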